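# Convergence of a Nonmonotone Line Search under Persistent Noise with a Light Lower Tail

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the derivative-free nonmonotone line search of Krejić, Lužanin, Nikolovski and Stojkovska for a $C^1$ function bounded from below, with forcing coefficients bounded away from zero and averaging weights bounded away from one. Their convergence theorem requires noise that is negligible relative to the step size. We remove this hypothesis for a class that includes all i.i.d. noise bounded from below, using one measurement per trial point. If the directions satisfy an angle condition with fixed probability, then for such i.i.d. noise all limit points are almost surely stationary.

Under additive Gaussian noise the original method can stall, so we also consider truncated backtracking. For a class of noise laws with lower tails of type $\exp(-|t|^\nu)$, the truncated method with random unit directions converges almost surely on strongly convex functions with Lipschitz gradient if and only if $\nu>1$. Convergence of the gradients extends to nonconvex functions under a growth condition and a Sard condition. For Lipschitz gradients and uniform noise, the same method reaches gradient norm $\varepsilon$ with fixed probability after $O(n^2\varepsilon^{-4}\log(n/\varepsilon))$ measurements, without information about the noise.

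**Key words.** nonmonotone line search, derivative-free optimization, random noise, almost sure convergence, evaluation complexity

**AMS subject classification.** 90C56, 65K05, 90C15

## 1 Introduction

We consider the problem

$$\min_{x\in\mathbb R^n}f(x),\tag{1}$$

where $f$ has a continuous gradient $g$ and can be accessed only through measurements

$$F(x)=f(x)+\delta\tag{2}$$

corrupted by a noise $\delta$.

The usual remedy for random noise is averaging, see Andradóttir [1]. De Santis, Liuzzi and Lucidi [7] prove almost sure convergence of a derivative-free line search in which a step of size $\alpha$ is tested with order $\alpha^{-4}$ measurements per point. With $O(\varepsilon^{-2})$ iterations and steps of order $\varepsilon$, this kind of sampling costs order $\varepsilon^{-6}$ measurements. The survey [12] discusses such bounds, and smaller samples are obtained in [9, 19]. In all these methods the estimates must improve as the steps shrink. Stochastic approximation [20] avoids replication, but replaces the acceptance test by a prescribed gain sequence.

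A second approach relaxes the acceptance test by a known bound on the noise [3, 4]. It tolerates adversarial errors, but its guarantees stop at an accuracy determined by the noise level. A recent review is [5].

Nonmonotone rules originate in [14, 18, 22], and derivative-free versions appear in [6, 11]. Ding, Tran and Vicente [10] analyze a stochastic nonmonotone direct search that uses new estimates at all points in memory, under tail bounds on their errors. Krejić, Lužanin, Nikolovski and Stojkovska [17] instead apply nonmonotone rules directly to single measurements, along arbitrary directions with $\|d_k\|\le D$. Their main result [17, Theorem 3.3] gives $\langle g(x^*),d\rangle\ge0$ at limit points $(x^*,d)$ of a subsequence $\{(x_k,d_k)\}_{k\in K}$. It assumes that the noise is bounded and that

$$\lim_{k\in K}\ \frac1{\alpha_k}\sup_{\|x-x_k\|\le D}|\delta(x)|=0.\tag{3}$$

Since $\alpha_k\le1$, condition (3) forces $\delta$ to vanish on the open ball of radius $D$ around $x^*$. Persistent noise is therefore excluded.

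We obtain the following results.

- For i.i.d. noise bounded from below, and for a wider class, the algorithm of [17] needs neither (3) nor an upper bound on the noise. The conclusion holds almost surely along the whole sequence (Theorems 3.4 and 3.5).
- With truncated backtracking the lower bound can also be dropped for light tails, including additive Gaussian noise. The conclusion holds along a set of density one, and $g(x_k)\to0$ under further assumptions on $f$ and the directions (Theorem 4.1). Convergence fails without truncation, and it fails for exponential tails (Theorem 4.2).
- Suppose that $g$ is Lipschitz and that the noise lies within $u$ of its lower bound with probability at least of order $u^\kappa$. The truncated method with random unit directions then needs $O(n^{1+\kappa}\varepsilon^{-2-2\kappa}\log(n/\varepsilon))$ measurements (Theorem 5.1). For the max-type rule we also require a bounded noise density.

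For $\kappa<2$ the last exponent improves on the $\varepsilon^{-6}$ of averaging, although averaging applies to all noise of finite variance.

The mechanism is that the acceptance test drives the stored noise towards the lower edge of its distribution, where comparisons become reliable. This effect is known elsewhere. Devroye and Krzyżak [8] discuss the consistency of global random search that keeps the lowest observation when the noise has light tails; see [23] for recent work on noisy random search. Jebalia, Auger and Hansen [16] show that the lower bound of a multiplicative noise governs a scale-invariant evolution strategy on the sphere function. Antipov and Doerr [2] show the benefit of not re-evaluating in a discrete problem. That an edge of the noise law permits faster estimation is classical [15]. We know of no earlier result of the above kind for a line search.

Section 2 states the algorithm and Section 3 contains the main theorem. Unbounded noise is treated in Section 4 and complexity in Section 5.

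## 2 Model algorithm

Let $F_k$ be the measurement stored with the iterate $x_k$, and let $g_k=g(x_k)$. A trial step $\alpha$ is accepted if

$$F(x_k+\alpha d_k)\le T_k-\alpha^2\beta_k,\qquad T_k=\overline F_k+\eta_k.\tag{4}$$

As in [17], the reference value is either

$$\overline F_k=\max\{F_k,\dots,F_{\max\{k-M+1,0\}}\}\tag{5}$$

for a fixed $M\in\mathbb N$, or is given by $\overline F_0=F_0$, $Q_0=1$ and

$$Q_{k+1}=r_kQ_k+1,\qquad \overline F_{k+1}=\frac{r_kQ_kT_k+F_{k+1}}{Q_{k+1}}.\tag{6}$$

The parameters are deterministic and satisfy

$$\eta_k>0,\quad\sum_k\eta_k=\eta<\infty,\quad 0<\beta_{\min}\le\beta_k\le\beta_{\max},\quad 0\le r_k\le r_{\max}<1.$$

The cases $\inf\beta_k=0$ and $r_{\max}=1$, which [17] permits but does not use in its experiments, are not treated here.

**Model algorithm.** Given $x_0$, $D>0$, $0<\gamma_1\le\gamma_2<1$ and cutoffs $\ell_k$, measure $F_0=F(x_0)$. For $k=0,1,\dots$ do the following.

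**Step 1.** Choose any $d_k$ with $\|d_k\|\le D$ and set $\alpha=1$.

**Step 2.** Take one measurement at $x_k+\alpha d_k$. If (4) holds, set $\alpha_k=\alpha$, store the measurement as $F_{k+1}$ and go to Step 4.

**Step 3.** Replace $\alpha$ by any number in $[\gamma_1\alpha,\gamma_2\alpha]$. If $\alpha\ge\ell_k$, return to Step 2. Otherwise make a *null step*: $\alpha_k=0$, $F_{k+1}=F_k$.

**Step 4.** Set $x_{k+1}=x_k+\alpha_kd_k$.

We consider two versions. *Full backtracking*, $\ell_k=0$, is the method of [17]. *Truncated backtracking*, $\ell_k=1/(k+1)$, makes at most

$$J_k=1+\lfloor\log(k+1)/\log(1/\gamma_2)\rfloor$$

trials in iteration $k$. We write $\mathcal F_k$ and $\mathcal F_k^+$ for the histories before and after Step 1 of iteration $k$. The *past* of a measurement is everything generated before its value is returned, including its location.

To treat both rules together, put $\theta=1$ for (5), and put $M=1$, $\theta=1-r_{\max}$ for (6). Define

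$$V_k=\overline F_k+\sum_{j\ge k}\eta_j,\qquad \widetilde F_k=F_k+\sum_{j\ge k}\eta_j,\qquad s_k=T_k-F_{k+1}=V_k-\widetilde F_{k+1}.$$

Then

$$F_k\le\overline F_k,\qquad s_k\ge\beta_{\min}\alpha_k^2,\qquad V_{k+1}\le V_k,\tag{7}$$

$$V_{k+M}\le V_k-\theta\min_{1\le j\le M}\big(V_k-\widetilde F_{k+j}\big).\tag{8}$$

For (5) these follow from $F_{k+1}\le T_k$ and $V_{k+M}\le\max_{1\le j\le M}\widetilde F_{k+j}$. For (6) they follow by induction from $\overline F_{k+1}=T_k-s_k/Q_{k+1}$ and $1\le Q_{k+1}\le1/\theta$.

## 3 Convergence analysis

We use the following assumptions.

**A1** $f\in C^1(\mathbb R^n)$ and $f\ge m$ for some $m\in\mathbb R$.

**A2** There is a continuous function $b$ such that $\varphi=f+b$ is bounded from below and the noise in every measurement at $y$ satisfies $\delta\ge b(y)$. For all $u,R>0$ there is a constant $H_R(u)>0$ such that

$$P\big(\delta\le b(y)+u\mid\text{past}\big)\ge H_R(u)\quad\text{whenever }\|y\|\le R.$$

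Any i.i.d. noise bounded from below satisfies A2, with $b$ equal to its essential infimum. So does $F=f\cdot(1+\xi)$ with $f\ge0$ and i.i.d. $\xi$ of essential infimum $\xi_0>-1$; here $\varphi=(1+\xi_0)f$. In general A2 requires no independence and no moments.

Under A2, full backtracking terminates almost surely. Indeed, $\varphi(x_k)\le\overline F_k$ and $\varphi$ is continuous, so every sufficiently short trial is accepted with probability at least $H_R(\eta_k/2)$ for a suitable $R$.

Three lemmas will be used throughout. For $a\in(0,1]$ let $I(a)=[\gamma_1a,a]$.

**Lemma 3.1.** *Let $a\in(0,1]$, $\lambda$ and $q$ be $\mathcal F_k^+$-measurable, with $\gamma_1a\ge\ell_k$. Suppose that any trial of iteration $k$ with $\alpha\in I(a)$ satisfies $F(x_k+\alpha d_k)+\beta_{\max}\alpha^2\le\lambda$ with probability at least $q$, given its past. Then*

$$P\big(F_{k+1}\le\max\{\lambda,\ T_k-\beta_{\min}a^2\}\mid\mathcal F_k^+\big)\ge q.$$

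*Proof.* If a step larger than $a$ is accepted, the event holds by (7). Otherwise the search reaches a first step $\alpha\le a$. This step lies in $I(a)$ and is therefore tried. With probability at least $q$ its measurement satisfies the stated inequality. If it is then accepted, $F_{k+1}\le\lambda$. If it is rejected, then $T_k<\lambda$, and $F_{k+1}\le T_k<\lambda$ whatever happens afterwards. ∎

**Lemma 3.2.** *Let $\{\mathcal H_k\}$ be a filtration, $B_k\in\mathcal H_{k+M}$ and $q_k=P(B_k\mid\mathcal H_k)$. Almost surely,*

$$\sum_{k<N}q_k\le2\sum_{k<N}\mathbf 1_{B_k}+O(1)\quad(N\to\infty),$$

*and only finitely many $B_k$ occur if $\sum_kq_k<\infty$.*

*Proof.* For $M=1$ we use Lévy's extension of the Borel–Cantelli lemmas [21, Theorem 12.15]. It states that almost surely either both sums converge, or both diverge and their ratio tends to one. For general $M$, apply it to each residue class modulo $M$. ∎

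**Lemma 3.3.** *Consider truncated backtracking and let $c>0$. If $M>1$, assume that the noise has a density bounded by $B$, given the past, and that $(M-1)J_{k+M}Bc\le1/2$. Then, on the event $\{s_k\ge c\}$,*

$$P\big(V_{k+M}\le V_k-\theta c\mid\mathcal F_{k+1}\big)\ge1/2.$$

*Proof.* By a union bound, with probability at least $1/2$ no trial of any iteration $k+j$, $1\le j<M$, returns a value in $(T_{k+j}-c,T_{k+j}]$. On this event, either iteration $k+j$ is null and $\widetilde F_{k+j+1}\le\widetilde F_{k+j}$, or $\widetilde F_{k+j+1}\le V_{k+j}-c\le V_k-c$. Since $\widetilde F_{k+1}\le V_k-c$, induction and (8) give the claim. ∎

We can now prove the main result.

**Theorem 3.4.** *Assume A1–A2. Let the Model algorithm use (5) or (6), full or truncated backtracking, and arbitrary directions. Almost surely, every limit point $(x^*,d)$ of $\{(x_k,d_k)\}$ such that $\varphi$ is differentiable at $x^*$ satisfies*

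$$\langle\nabla\varphi(x^*),d\rangle\ge0.$$

*In particular, if $b$ is constant, then $\langle g(x^*),d\rangle\ge0$ at every limit point.*

*Proof.* We have $V_k\ge F_k\ge\varphi(x_k)\ge\inf\varphi$. Thus $\{V_k\}$ converges and $V_k-V_{k+M}\to0$.

Call an open ball $U\subset\mathbb R^{2n}$ with rational center and radius a *descent ball* if there are $a\in(0,1]$ and $c>0$ such that

$$\varphi(x+\alpha d)+\beta_{\max}\alpha^2\le\varphi(x)-2c\quad\text{for all }(x,d)\in U,\ \alpha\in I(a).\tag{9}$$

Suppose that $\langle\nabla\varphi(x^*),d\rangle<0$. For small $a$, the maximum of $\varphi(x^*+\alpha d)+\beta_{\max}\alpha^2-\varphi(x^*)$ over $I(a)$ is negative. This maximum is continuous in $(x^*,d)$, so $(x^*,d)$ lies in a descent ball. As there are countably many such balls, it suffices to show that each is almost surely visited finitely often.

Fix $U$, $a$ and $c$. Choose $R$ such that $\|x\|+MD\le R$ for all $(x,d)\in U$, and let $\omega$ be the modulus of continuity of $\varphi$ on $\{\|x\|\le R\}$. Put $c_1=\min\{c,\beta_{\min}a^2\}$. For $1\le j<M$ choose successively $a_j\in(0,1]$ and $c_{j+1}$ with

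$$\omega(Da_j)+\beta_{\max}a_j^2\le c_j/4,\qquad c_{j+1}=\min\{c_j/2,\ \beta_{\min}a_j^2\}.$$

These constants do not depend on $k$. Let $k$ be so large that $\ell_k\le\gamma_1\min\{a,a_1,\dots,a_{M-1}\}$, and suppose that $(x_k,d_k)\in U$.

Since $\varphi(x_k)\le T_k$, (9) and A2 allow us to apply Lemma 3.1 with $\lambda=T_k-c$ and $q=H_R(c)$. Hence $\widetilde F_{k+1}\le V_k-c_1$ with conditional probability at least $H_R(c)$.

Suppose next that $\widetilde F_{k+j}\le V_k-c_j$ for some $1\le j<M$. For any direction $d_{k+j}$ and any $\alpha\in I(a_j)$,

$$\varphi(x_{k+j}+\alpha d_{k+j})+\beta_{\max}\alpha^2\le\varphi(x_{k+j})+c_j/4\le F_{k+j}+c_j/4.$$

Apply Lemma 3.1 to iteration $k+j$ with $\lambda=F_{k+j}+c_j/2$. With conditional probability at least $H_R(c_j/4)$ we obtain

$$\widetilde F_{k+j+1}\le\max\{\widetilde F_{k+j}+c_j/2,\ V_{k+j}-\beta_{\min}a_j^2\}\le V_k-c_{j+1}.$$

Combining these $M$ steps with (8) gives

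$$P\big(V_{k+M}\le V_k-\theta c_M\mid\mathcal F_k^+\big)\ge H_R(c)\prod_{j=1}^{M-1}H_R(c_j/4)>0$$

on $\{(x_k,d_k)\in U\}$. The events on the left occur finitely often, because $V_k-V_{k+M}\to0$. By Lemma 3.2, $U$ is almost surely visited finitely often. ∎

A bounded continuous deterministic noise satisfies A2 with $b=\delta$. Under (3) we have $\varphi=f$ near $x^*$, so for such noise and our parameter range Theorem 3.4 contains [17, Theorem 3.3].

Stationarity requires a condition on the directions. We use probabilistic descent in the sense of [13], with an arbitrarily small probability.

**A3** There are $\rho,p>0$ such that $P(\langle g_k,d_k\rangle\le-\rho\|g_k\|\mid\mathcal F_k)\ge p$ for all $k$.

A direction satisfying this inequality is called *good*. Independent directions uniform on the unit sphere, called *random unit directions* below, satisfy A3 with $\rho=1/(2\sqrt n)$ and $p=3/32$. To see this, let $Z=n\langle d_k,e\rangle^2$ for a unit vector $e$. Then $EZ=1$ and $EZ^2\le3$, so $P(Z\ge1/4)\ge3/16$ by the Paley–Zygmund inequality. Symmetry gives the claim.

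**Theorem 3.5.** *In the setting of Theorem 3.4, let $b$ be constant and assume A3. Almost surely, every limit point of $\{x_k\}$ is stationary. If the level sets of $f$ are bounded, then $g_k\to0$ almost surely.*

*Proof.* Let $S$ be a closed ball with rational center and radius on which $g\ne0$. By A3 and Lemma 3.2, if $x_k\in S$ infinitely often, then almost surely infinitely many of these iterations have good directions. A limit point of the corresponding pairs has $\langle g(x^*),d\rangle\le-\rho\|g(x^*)\|<0$, which Theorem 3.4 excludes. Every nonstationary point lies in the interior of such a ball, and this proves the first claim. The second follows from $f(x_k)\le V_0-b$. ∎

For comparison, [17, Theorem 3.4] obtains $\inf_k\|g_k\|=0$ under (3).

## 4 Unbounded noise

We now replace A2 by a tail condition, and in some statements we require more smoothness.

**A4** The gradient $g$ is Lipschitz continuous with constant $L$.

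**A5** The noise in each measurement is independent of its past and has a fixed distribution function $G>0$ with bounded density. There are $\nu>0$, $t_0<0$ and $0<C_1\le C_2$ such that

$$C_1|t|^{\nu-1}\le G'(t)/G(t)\le C_2|t|^{\nu-1}\quad\text{for }t\le t_0.$$

Gaussian noise has $\nu=2$, while Laplace and logistic noise have $\nu=1$. Since $G>0$, full backtracking still terminates almost surely.

Under A4 put $\Lambda=\beta_{\max}+LD^2/2$. For a good direction, $f(x_k+\alpha d_k)+\beta_{\max}\alpha^2\le f(x_k)-\rho\alpha\|g_k\|+\Lambda\alpha^2$. Hence, for $\alpha\in I(a)$,

$$f(x_k+\alpha d_k)+\beta_{\max}\alpha^2\le f(x_k)+\Lambda a^2,\tag{10}$$

$$f(x_k+\alpha d_k)+\beta_{\max}\alpha^2\le f(x_k)-\gamma_1\Lambda a^2\quad\text{if }\rho\|g_k\|\ge2\Lambda a.\tag{11}$$

The density of a set $K\subset\mathbb N$ means $\lim_N|K\cap[0,N)|/N$.

**Theorem 4.1.** *Assume A1 and A5 with $\nu>1$. Let the Model algorithm use (5) or (6) and truncated backtracking. The following statements hold almost surely.*

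*(i) There is a set $K$ of density one such that $\langle g(x^*),d\rangle\ge0$ at every limit point $(x^*,d)$ of $\{(x_k,d_k)\}_{k\in K}$.*

*(ii) If A3–A4 hold, then $g_k\to0$ along a set of density one.*

*(iii) If A3–A4 hold, $\liminf_{\|x\|\to\infty}\|g(x)\|>0$, and the set $\Sigma$ of critical values of $f$ has empty interior, then $g_k\to0$.*

By Sard's theorem, the condition on $\Sigma$ holds whenever $f\in C^n$.

*Proof.* For large $k$ define $b_k$ by $G(b_k)=1/k$. This decreasing sequence plays the role of the lower bound $b$. Integrating $G'/G$ shows that $|b_k|$ is of exact order $(\log k)^{1/\nu}$. Within a bounded distance of $b_k$, the function $G'/G$ is therefore of exact order $(\log k)^{1-1/\nu}$. It follows that $b_k-b_{2k}\to0$ and that, for fixed $C,u>0$ and large $k$,

$$G(t+u)\ge(\log k)^4G(t)\ \text{ if }|t-b_k|\le C,\qquad G(b_k+C)\le k^{-1/2}.\tag{12}$$

In particular $\sum_kJ_kG(b_k-u)<\infty$. By the Borel–Cantelli lemma, for all large $k$ every trial of iteration $k$ has noise at least $b_k-u$. Since $F_k$ was measured before iteration $k$ and $b_k\downarrow-\infty$,

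$$\liminf_k\big(F_k-f(x_k)-b_k\big)\ge0\quad\text{almost surely.}\tag{13}$$

Put $z_k=T_k-f(x_k)$. Then also $\liminf_k(z_k-b_k)\ge0$.

*A counting argument.* Let $\{\mathcal H_k\}$ be $\{\mathcal F_k\}$ or $\{\mathcal F_k^+\}$, and let $A_k\in\mathcal H_k$. Suppose that, for some constants $c,q>0$ and all large $k$,

$$P(s_k\ge c\mid\mathcal H_k)\ge q\,G(b_k+c)\quad\text{on }A_k.\tag{14}$$

We claim that the set of $k$ for which $A_k$ occurs has density zero almost surely.

Let $B_k=\{V_{k+M}\le V_k-\theta/\log^2k\}$. Since $J_k=O(\log k)$, Lemma 3.3 applies for large $k$ with $1/\log^2k$ in place of $c$. Together with (12) it gives

$$P(B_k\mid\mathcal H_k)\ge\mathbf 1_{A_k}\,\frac{q\log^4k}{2k}.$$

By (7), (13) and A1,

$$\sum_{k<N}(V_k-V_{k+M})\le M(V_0-V_{N+M})=O(\log N).$$

So only $O(\log^3N)$ of the events $B_k$, $k<N$, occur. As $(\log^4k)/k$ eventually decreases, Lemma 3.2 shows that only $O(N/\log N)$ of the events $A_k$, $k<N$, occur. This proves the claim.

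We also need the fact that, for sets $E_1,E_2,\dots$ of density zero, some set of density one meets each $E_i$ in finitely many points. Choose increasing $N_i$ such that $E_1\cup\dots\cup E_i$ has proportion less than $1/i$ in $[0,N)$ for all $N\ge N_i$. The complement of $\bigcup_i(E_i\cap[N_i,\infty))$ is such a set.

*Proof of (i).* Let $U$ be a descent ball for $\varphi=f$, with $a$ and $c$ as in (9). Put

$$A_k=\{(x_k,d_k)\in U,\ z_k\ge b_k-c/2\}.$$

On $A_k$, a trial with $\alpha\in I(a)$ and noise at most $b_k+c$ satisfies $F(x_k+\alpha d_k)+\beta_{\max}\alpha^2\le T_k-c/2$. Lemma 3.1 yields (14) with $q=1$ and the constant $\min\{c/2,\beta_{\min}a^2\}$. By (13), the visits to $U$ have density zero. Choose $K$ of density one along which every descent ball is visited finitely often.

*Proof of (ii).* Fix $\varepsilon>0$ and put

$$a=\min\{1,\rho\varepsilon/(2\Lambda)\},\qquad c=\gamma_1\Lambda a^2/2.\tag{15}$$

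If $\|g_k\|\ge\varepsilon$ and $d_k$ is good, then (11) is the inequality in (9). The argument for (i), now with $q=p$, shows that $\{k:\|g_k\|\ge\varepsilon\}$ has density zero.

Next suppose that $z_k\ge b_k+\varepsilon$, and take $\hat a\in(0,1]$ with $\Lambda\hat a^2\le\varepsilon/3$. By (10), a trial along a good direction with $\alpha\in I(\hat a)$ and noise at most $b_k+\varepsilon/3$ satisfies $F(x_k+\alpha d_k)+\beta_{\max}\alpha^2\le T_k-\varepsilon/3$. By Lemma 3.1 and the counting argument, these iterations also have density zero. Taking $\varepsilon=1,1/2,1/3,\dots$, we obtain a set $K$ of density one with

$$\lim_{k\in K}g_k=0,\qquad\lim_{k\in K}(z_k-b_k)=0.\tag{16}$$

*Proof of (iii).* We first show that $W_k=V_k-b_k$ converges. By (16) and the growth condition, $\{x_k\}_{k\in K}$ is bounded, its limit points are stationary, and $W_k-f(x_k)\to0$ along $K$. Hence $\{W_k\}_{k\in K}$ is bounded and its limit points lie in the compact set $\Sigma$. Moreover,

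$$W_{k'}\le W_k+b_k-b_{2k}=W_k+o(1)\quad\text{for }k\le k'\le2k.\tag{17}$$

Every interval $[k/2,k]$ with large $k$ meets $K$, so $\{W_k\}$ is bounded above. It is bounded below by (13).

If $\{W_k\}$ does not converge, there is an interval $[\lambda_1,\lambda_2]$ disjoint from $\Sigma$ with $\liminf W_k<\lambda_1<\lambda_2<\limsup W_k$. There are then arbitrarily large $k<k'$ such that $W_k<\lambda_1$, $W_{k'}>\lambda_2$ and $W_j\in[\lambda_1,\lambda_2]$ for $k<j<k'$. By (17), $k'>2k$, so one of these indices $j$ belongs to $K$. This produces a limit point of $\{W_k\}_{k\in K}$ outside $\Sigma$, a contradiction. Thus $\{W_k\}$ converges, and $V_k-V_{k+M}\to0$.

We next show that $s_k\to0$. Fix $u,C>0$. On $\{s_k\ge u,\ W_k\le C\}$, each trial of the next $M-1$ iterations is accepted with probability at most $G(b_k+C-m)\le k^{-1/2}$ for large $k$. With probability at least $1/2$ all these iterations are null, and then $V_{k+M}\le V_k-\theta u$ by (8). By Lemma 3.2, the event $\{s_k\ge u,\ W_k\le C\}$ occurs finitely often. Letting $u$ and $C$ range over the positive rationals gives $s_k\to0$, and then $\alpha_k\to0$ by (7).

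Finally, $f(x_k)\le W_k+o(1)$ by (13). Hence $\|g_k\|^2\le2L(f(x_k)-m)$ is bounded, and so is $z_k-b_k$. Fix $\varepsilon,C>0$, take $a,c$ from (15), and let

$$A_k=\{\varepsilon\le\|g_k\|\le C,\ |z_k-b_k|\le C\}.$$

On $A_k$, (11) and Lemma 3.1 with $\lambda=T_k-c$ give

$$P\big(s_k\ge\min\{c,\beta_{\min}a^2\}\mid\mathcal F_k\big)\ge p\,G(z_k+c).$$

As $s_k\to0$, Lemma 3.2 yields $\sum_k\mathbf 1_{A_k}G(z_k+c)<\infty$.

Choose $a'>0$ with $CDa'+L(Da')^2/2\le c/2$. On $A_k$, a trial with $\alpha\le a'$ can be accepted only if its noise is at most $z_k+c/2$. By (12), for large $k$,

$$P(0<\alpha_k\le a'\mid\mathcal F_k)\le J_kG(z_k+c/2)\le G(z_k+c)\quad\text{on }A_k.$$

By Lemma 3.2, $A_k\cap\{0<\alpha_k\le a'\}$ occurs finitely often. This holds almost surely for all integers $C$, and $\alpha_k\to0$. Therefore, for all large $k$, $\|g_k\|\ge\varepsilon$ implies $x_{k+1}=x_k$. If $\|g_k\|\ge\varepsilon$ for one such $k$, the sequence remains at $x_k$ forever, contrary to (ii). Hence $g_k\to0$. ∎

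The next theorem shows that neither the condition $\nu>1$ nor the truncation can be omitted.

**Theorem 4.2.** *Assume A1 and A5, and let the Model algorithm use (5) or (6).*

*(i) If $\nu\le1$, backtracking is truncated and $\inf_k\|d_k\|>0$, then almost surely $\{x_k\}$ does not converge.*

*(ii) If $\nu>1$ and backtracking is full, then for every $r>0$, with positive probability, $\|x_k-x_0\|\le r$ for all $k$. In particular, if $g(x_0)\ne0$, then $\inf_k\|g_k\|>0$ with positive probability.*

*Proof.* (i) Let $\xi_1,\xi_2,\dots$ be the i.i.d. noises of the initial measurement and of the successive trials. At most $N_k=1+kJ_k=O(k\log k)$ of them precede iteration $k$. Put $Y_k=\min_{i\le N_k}G(\xi_i)$. The variables $G(\xi_i)$ are uniform on $[0,1]$, so $P(Y_k<u/N_k)\le u$ for $u>0$.

We have $\sum_kY_k=\infty$ almost surely. Otherwise some event $S=\{\sum_kY_k\le C\}$ would have probability $2u>0$, and then

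$$C\ge E\Big[\mathbf 1_S\sum_kY_k\Big]\ge\sum_k\frac u{N_k}P\big(S\cap\{Y_k\ge u/N_k\}\big)\ge u^2\sum_k\frac1{N_k}=\infty.$$

Since $\nu\le1$, the function $G'/G$ is bounded on $\mathbb R$, say by $h$. Also $T_k\ge m+\min_{i\le N_k}\xi_i$. On a path where $\{x_k\}$ is bounded, there is $C$ with $f(x_k+d_k)+\beta_k\le m+C$ for all $k$. On that path,

$$P(\alpha_k=1\mid\mathcal F_k^+)=G\big(T_k-f(x_k+d_k)-\beta_k\big)\ge e^{-hC}Y_k.$$

By Lemma 3.2, almost surely either $\{x_k\}$ is unbounded or $\alpha_k=1$ infinitely often. Both exclude convergence.

(ii) Let $\tau$ be the first index with $\|x_\tau-x_0\|>r$. The sequence $Z_k=-V_k$ is nondecreasing. We condition on $Z_0\ge A$, which has positive probability for every $A$.

For $k<\tau$, a trial is accepted exactly when its noise is at most $z=T_k-f(x_k+\alpha d_k)-\beta_k\alpha^2$. Here $|z+Z_k|\le C$, with $C$ independent of $A$ and $k$. By A5 there are $c,c'>0$ such that, for all large $A$,

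$$G(z)\le e^{-cZ_k^\nu},\qquad G(z-c'Z_k^{1-\nu})\ge G(z)/2.$$

The trial steps are at most $1,\gamma_2,\gamma_2^2,\dots$, and almost surely one of them is accepted. Summing over the trials gives, for $k<\tau$,

$$E[\alpha_k\mid\mathcal F_k]\le\frac{e^{-cZ_k^\nu}}{1-\gamma_2},\qquad P(s_k\ge c'Z_k^{1-\nu}\mid\mathcal F_k)\ge\frac12.$$

Thus, with conditional probability at least $2^{-M}$, either $\tau\le k+M$ or $s_j\ge c'Z_j^{1-\nu}$ for all $k\le j<k+M$. The map $Z\mapsto Z+c'Z^{1-\nu}$ increases on $[A,\infty)$ for large $A$. In the second case we therefore have

$$V_k-\widetilde F_{j+1}=Z_j+s_j-Z_k\ge c'Z_k^{1-\nu},\qquad k\le j<k+M.$$

By (8) and convexity, this gives $Z_{k+M}^\nu\ge Z_k^\nu+\theta c'$.

Consequently $e_k=E[\mathbf 1_{\{k<\tau\}}e^{-cZ_k^\nu}]$ satisfies $e_k\le e^{-cA^\nu}$ and $e_{k+M}\le qe_k$, where $q=1-2^{-M}(1-e^{-\theta cc'})<1$. Since $\tau<\infty$ implies $D\sum_{k<\tau}\alpha_k>r$, Markov's inequality yields

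$$P(\tau<\infty\mid Z_0\ge A)\le\frac{DMe^{-cA^\nu}}{r(1-\gamma_2)(1-q)}.$$

This is less than one for large $A$. ∎

Suppose that $f$ is strongly convex, A4–A5 hold and random unit directions are used. By Theorems 4.1(iii) and 4.2(i), the truncated method converges to the minimizer with probability one if $\nu>1$, and with probability zero if $\nu\le1$.

## 5 Complexity analysis

Throughout this section backtracking is truncated and A1–A4 hold, with $b$ constant and $H_R=H$ independent of $R$. After adding $b$ to $f$ and $m$, we may take $b=0$. Expectations are conditional on $F_0$.

Put $\sigma=\min\{\gamma_1\Lambda/2,\beta_{\min}\}$, and let $a\in(0,1]$ be $\mathcal F_k$-measurable with $\gamma_1a\ge\ell_k$. Suppose that good directions satisfy $f(x_k+\alpha d_k)+\beta_{\max}\alpha^2\le\overline F_k-2\sigma a^2$ on $I(a)$. Then A3 and Lemma 3.1 with $\lambda=T_k-\sigma a^2$ give

$$P(s_k\ge\sigma a^2\mid\mathcal F_k)\ge pH(\sigma a^2).\tag{18}$$

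**Theorem 5.1.** *Under the assumptions of this section, let $0<\varepsilon\le2\Lambda/\rho$, $a=\rho\varepsilon/(2\Lambda)$, $c=\sigma a^2$ and $N\in\mathbb N$. If (5) is used with $M>1$, assume also that the noise has a density bounded by $B$, given the past, and that $(M-1)J_{N+M}Bc\le1/2$. Then*

$$E\,\big|\{k<N:\|g_k\|\ge\varepsilon\}\big|\le\frac1{\gamma_1a}+\frac{2M(F_0+\eta-m)}{\theta\,p\,c\,H(c)}.\tag{19}$$

*Proof.* Fewer than $1/(\gamma_1a)$ indices have $\ell_k>\gamma_1a$. For any other $k<N$ with $\|g_k\|\ge\varepsilon$, (11) and $f(x_k)\le\overline F_k$ imply (18). Lemma 3.3 then gives

$$E[V_k-V_{k+M}\mid\mathcal F_k]\ge\tfrac12\theta\,p\,c\,H(c)\,\mathbf 1_{\{\|g_k\|\ge\varepsilon\}}.$$

Sum over these $k$ and use $\sum_k(V_k-V_{k+M})\le M(V_0-m)$, where $V_0=F_0+\eta$. ∎

Suppose now that, for some $h,\kappa>0$,

$$H(u)\ge hu^\kappa\quad\text{for }0<u\le\sigma.\tag{20}$$

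Uniform, exponential and truncated normal noise satisfy (20) with $\kappa=1$. For random unit directions, which cost no measurements, the right side of (19) is $O(n^{1+\kappa}\varepsilon^{-2-2\kappa})$.

Fix $\zeta\in(0,1)$, and let $N$ be that right side divided by $\zeta$ and rounded up. The condition on $J_{N+M}$ holds once $\varepsilon^2/n$ is small. An iterate drawn uniformly from the first $N$ then has gradient norm below $\varepsilon$ with probability at least $1-\zeta$. The number of measurements is at most

$$1+NJ_N=O\big(n^{1+\kappa}\varepsilon^{-2-2\kappa}\log(n/\varepsilon)\big).$$

The iteration itself uses none of $b$, $h$, $\kappa$, $L$ and $\varepsilon$.

Under the Polyak–Łojasiewicz inequality we also obtain a rate for the last iterate.

**Theorem 5.2.** *Under the assumptions of this section, let (6) be used, let (20) hold with $\kappa\ge1/2$, and let $\eta_k=O(k^{-3})$. Suppose that $\|g(x)\|^2\ge2\mu(f(x)-f^*)$ for all $x$, where $\mu>0$ and $f^*=\inf f$. Then*

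$$E[f(x_k)-f^*]=O(k^{-1/\kappa}).$$

*Proof.* Put $v_k=\overline F_k-f^*$, so that $0\le f(x_k)-f^*\le v_k\le V_0-f^*$. Define $a\in[0,1]$ by $a^2=\chi v_k$, where

$$\chi=\min\Big\{\frac{\rho^2\mu}{4\Lambda^2},\ \frac1{4\Lambda},\ \frac1{V_0-f^*}\Big\}.$$

If $f(x_k)-f^*\ge v_k/2$, then $\rho\|g_k\|\ge2\Lambda a$ and we use (11). Otherwise $f(x_k)\le\overline F_k-2\Lambda a^2$ and we use (10). In both cases (18) holds, provided that $\gamma_1a\ge\ell_k$.

Let $A=1+1/\kappa$, so that $A\le3\le2+2\kappa$. If $\gamma_1a<\ell_k$, then $v_k^{1+\kappa}=O(k^{-2-2\kappa})=O(k^{-A})$. Since $v_{k+1}\le v_k+\eta_k-\theta s_k$, in all cases

$$E[v_{k+1}\mid\mathcal F_k]\le v_k-cv_k^{1+\kappa}+O(k^{-A}),\qquad c=\theta ph(\sigma\chi)^{1+\kappa}.$$

For $v,w\ge0$ we have $v^{1+\kappa}\ge w^\kappa v-w^{1+\kappa}$. Choosing $cw^\kappa=A/k$ gives

$$Ev_{k+1}\le(1-A/k)Ev_k+Ck^{-A},\qquad k\ge1.$$

By Bernoulli's inequality, $k^A(1-A/k)\le(k-1)^A$. Hence $k^AEv_{k+1}\le(k-1)^AEv_k+C$, and summation yields $Ev_{k+1}\le Ck^{-1/\kappa}$. ∎

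For noise uniform on $[0,1]$ and random unit directions, the error after $N$ measurements is thus $O((\log N)/N)$. A standard two-point argument shows that no method can improve this by more than the logarithm. Take $w^2=1/(2N)$ and

$$f_\pm(x)=\tfrac12\|x\|^2\pm\tfrac12w^2\sin(\langle x,e_1\rangle/w).$$

Both Hessians have eigenvalues in $[1/2,3/2]$. Since $|f_+-f_-|\le w^2$, the two runs of any method with $N$ measurements can be coupled so that they return the same point with probability at least $1/2$. We have $f_++f_-\ge0$ and $\min f_\pm\le f_\pm(\mp we_1/2)\le-w^2/10$. For one of the two functions, the error is therefore at least $1/(20N)$ with probability at least $1/4$.
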